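# Near-Tight Convergence Rates for Hierarchical Federated Multi-Task Learning under Every Fixed Straggler Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated multi-task learning (MTL), each base station (BS) trains one task with its terminals, and a cloud server couples the tasks. The analysis of RHFedMTL gives all BSs the same number of iterations and is governed by the slowest one. In this paper, we let the iteration number vary arbitrarily across BSs and over time, with zero modeling a straggler. We assume smooth convex losses, a mean regularizer whose weights do not exceed the smoothness constant, and a schedule known in advance. To every schedule we attach a number $\Phi$, the value of a second-order cone program. We prove that the minimax relative error is $\exp(-\Phi)$, up to constants and to logarithmic factors in the exponent. The upper bound is attained by a deterministic method. The lower bound holds in high dimension for all randomized first-order methods and any number of terminal iterations, provided no terminal holds more than two thirds of its task's data. As a consequence, for suitable coupling strengths, serving $N$ BSs in a fixed round-robin order saves a factor of order $\sqrt{N/\log N}$ in BS iterations over every method with a synchronous schedule.

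**Index Terms**—Federated learning, multi-task learning, stragglers, lower bounds, acceleration.

## I. Introduction

A cellular network offers three tiers for learning: terminals, base stations (BSs) and a cloud server. Yi *et al.* [1] use this hierarchy for federated multi-task learning (MTL). Their method RHFedMTL assigns one task to each BS, draws the task models towards their mean, and selects iteration numbers to fit a resource budget. All BSs perform the same number of iterations between two server updates. The contraction factor in their analysis depends on the BS that makes the least local progress, and it equals one as soon as a single BS makes none. It is therefore natural to ask how much stragglers must cost, and whether a synchronous schedule is the best use of the budget.

Earlier work settles special cases. For the same objective, Hanzely *et al.* [2] find the optimal numbers of communication rounds and local gradients when all clients act simultaneously. Gradient sliding [3] evaluates two components at two fixed frequencies, and [4] updates several dual blocks at different fixed rates. MOCHA [5] tolerates randomly dropped tasks, and [6], [7] tolerate general delays or absences for a single shared model, but these methods are not accelerated. Tyurin [8] obtains tight time complexities for arbitrary worker speeds, again for one model and with noisy gradients. The lower bounds of [9] cover arbitrary dependency graphs but depend only on their depth and size. The recent minimax rates of [10] concern synchronous workers with a common data distribution. To our knowledge, no earlier result identifies the optimal linear rate of federated MTL on each individual schedule.

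We identify this rate through a *clock*, which records how far each BS has advanced along an accelerated trajectory. Long steps and offsets between BSs both draw on an allowance that the whole network shares in each server iteration. The largest advance that a schedule permits is its *reach* $\Phi$. Under Assumption 1 below, and for schedules fixed in advance, our contributions are the following.

1. We give a deterministic method with relative error $O(1)\exp(-\Omega(\Phi/\sqrt{\log N}))$ on every schedule for $N$ BSs.
2. We show that every randomized first-order method has worst-case relative error $\Omega(1)\exp(-O(\Phi\log(2+N\lambda_1/\lambda_2)))$ on that same schedule. Here $\lambda_1,\lambda_2$ are the regularization weights. The gap between the exponents does not depend on the schedule or on the smoothness constant.
3. We determine, up to these logarithms, the smallest budget of BS iterations over all fixed schedules. Round-robin attains it, and can be cheaper than every synchronous schedule by almost $\sqrt N$. For a single shared model, no deterministic method obtains such a saving [11].

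Section II states the model and defines the reach. Section III describes the method, and Section IV proves both bounds. Section V evaluates them on concrete schedules, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ BSs. Terminal $t$ of BS $b$ holds a fraction $\pi_{b,t}$ of the data of task $b$ and has average loss $f_{b,t}:\mathbb R^d\to\mathbb R$. Put $f_b=\sum_t\pi_{b,t}f_{b,t}$ and $\mathbf W=(w_1,\dots,w_N)$. A bar denotes the mean over $b$. Up to a factor $1/N$, the objective of [1] is

$$F(\mathbf W)=\sum_{b=1}^N\Big(f_b(w_b)+\frac{\lambda_1}{2}\|w_b\|^2+\frac{\lambda_2}{2}\|w_b-\bar w\|^2\Big).\tag{1}$$

Its minimizer is $\mathbf W^*$ and its minimum is $F^*$.

**Assumption 1.** Every $f_{b,t}$ is convex and $L$-smooth. Moreover, $\lambda_1,\lambda_2>0$, $\lambda_1+\lambda_2\le L$, and $\pi_{b,t}\le2/3$ for all $b,t$.

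Linear predictors with features of norm at most one and a $(1/\gamma)$-smooth convex loss have $L=1/\gamma$. The condition on $\pi_{b,t}$ is needed only for the lower bound.

| Notation | Meaning |
|---|---|
| $M$ | Number of server iterations |
| $K_{b,m}$ | Iterations of BS $b$ in server iteration $m$ |
| $H$ | Terminal iterations per BS iteration |
| $\lambda$ | $\lambda_1+\lambda_2$ |
| $\kappa$ | $L/\lambda_1$ |
| $\delta$ | $\min\{1,\sqrt{\lambda_1/\lambda_2}\}$ |

Matrices of size $N\times N$ act on the task index, and $\|\mathbf W\|_{\mathbf P}^2=\langle\mathbf W,\mathbf P\mathbf W\rangle$. The regularizer in (1) is $\frac12\|\mathbf W\|_{\mathbf R}^2$ with $\mathbf R=\lambda\mathbf I-\frac{\lambda_2}{N}\mathbf 1\mathbf 1^\top$. Hence

$$\|\mathbf W\|_{\mathbf R}^2=N\lambda_1\|\bar w\|^2+\lambda\sum_b\|w_b-\bar w\|^2,\qquad F(\mathbf W)-F^*\ge\tfrac12\|\mathbf W-\mathbf W^*\|_{\mathbf R}^2.\tag{2}$$

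### B. Problem Formulation

A *schedule* is an $N\times M$ array $\mathbf K=(K_{b,m})$ of nonnegative integers. In server iteration $m$, the server sends messages to the BSs. BS $b$ then performs $K_{b,m}$ BS iterations and reports back. We call it *idle* if $K_{b,m}=0$.

In a BS iteration, the BS sends messages to its terminals. Each terminal performs at most $H$ terminal iterations and replies. A terminal iteration evaluates $f_{b,t}$ and $\nabla f_{b,t}$ at an adaptively chosen point. It is thus one pass over the local data, whereas [1] counts single-sample steps.

Messages, memory and randomization are unrestricted. The method knows $\mathbf K$ and all parameters, and the server finally outputs $\hat{\mathbf W}$. For any fixed finite $H\ge1$, we study

$$\epsilon^*(\mathbf K)=\sup_d\ \inf_{\text{methods}}\ \sup_{\text{losses}}\ \frac{\mathbb E\,F(\hat{\mathbf W})-F^*}{F(\mathbf 0)-F^*},$$

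where the losses satisfy Assumption 1 and $F(\mathbf 0)>F^*$.

**Definition 1.** A *clock* for $\mathbf K$ consists of real BS times $\phi_{b,0},\dots,\phi_{b,M}$, real server times $\theta_1,\dots,\theta_M$, step lengths $\eta_{b,m}\ge0$ and offsets $\Delta_{b,m}\ge0$. For all $b$ and $1\le m\le M$, they must satisfy

$$|\phi_{b,m}-\phi_{b,m-1}|\le K_{b,m}\eta_{b,m},\quad|\phi_{b,m-1}-\theta_m|\le\Delta_{b,m},\quad|\phi_{b,m}-\theta_m|\le\Delta_{b,m},\tag{3}$$

$$\frac1N\sum_{b}\big(L\eta_{b,m}^2+\lambda_2\Delta_{b,m}^2\big)\le\lambda_1,\qquad L\eta_{b,m}^2\le\lambda,\qquad\Delta_{b,m}\le1.\tag{4}$$

The *advance* of the clock is $\bar\phi_M-\bar\phi_0$. The *reach* $\Phi=\Phi(\mathbf K)$ is the largest advance of a clock.

The maximum exists because the set of clocks is compact up to translation of all times. Computing it is a second-order cone program with $O(NM)$ variables.

**Lemma 1.** Every clock has the following properties.

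(a) $\frac1N\sum_b\Delta_{b,m}^2\le\delta^2$ and $|\theta_{m+1}-\theta_m|\le2\delta$. The advance differs from $\theta_M-\theta_1$ by at most $2\delta$.

(b) If at least $N/2$ BSs are idle in all server iterations strictly between $m$ and $m'$, then $|\theta_{m'}-\theta_m|\le3\delta$.

*Proof.* See Appendix A. ∎

## III. Clock-Driven Hierarchical Federated Multi-Task Learning

We first turn a clock into a list of jobs for each BS. A BS that cannot keep pace with the server receives longer jobs.

Fix a clock with advance $\Phi$, translated so that $\theta_1=0$. For $0\le x\le\theta_M$, let $T(x)$ be the first $m$ with $\theta_m\ge x$. By Lemma 1, $x\le\theta_{T(x)}\le x+2\delta$. The *window* of an interval $I=[x,x']$ consists of the server iterations $T(x),\dots,T(x')-1$. The work available to BS $b$ in this window satisfies

$$\operatorname{work}_b(I):=\sum_{m=T(x)}^{T(x')-1}K_{b,m}\eta_{b,m}\ \ge\ |I|-2\delta-\Delta_{b,T(x)}-\Delta_{b,T(x')},\tag{5}$$

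by (3). We call $I$ *good* for $b$ if $\operatorname{work}_b(I)\ge|I|/2$.

Let $J\ge0$ be the least integer with $2^J\delta\ge\min\{1,\sqrt N\delta\}$, and put $\ell_j=8\delta2^j$. Then $\ell_J\le16$ and $2J+3\le5+\log_2N$. The intervals of *level* $j\in\{0,\dots,J\}$ are $[i\ell_j,(i+1)\ell_j]$, $i=0,1,\dots$. Let $S$ be the least multiple of $\ell_J$ that is at least $79\sqrt{2J+3}$. The *stages* are the intervals $[iS,(i+1)S]$ contained in $[0,\theta_M]$.

For each BS $b$, start from the level-$J$ intervals of a stage. Repeatedly replace an interval of positive level by its two halves whenever both are good for $b$. The resulting intervals are the *jobs* of $b$. Let $\mathcal B(I)$ be the set of BSs that have $I$ as a job.

**Lemma 2.** Every job of $b$ is good for $b$, and $|\mathcal B(I)|\,|I|^2\le768N\delta^2$ for every $I$.

*Proof.* Suppose an interval of length $\ell\ge8\delta$ is not good for $b$. By (5), the offset of $b$ exceeds $\ell/8$ at one of its endpoints. All offsets are at most $\min\{1,\sqrt N\delta\}\le\ell_J/8$, so level-$J$ intervals are good. Splitting creates only good intervals.

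At level $0$, the inequality follows from $|\mathcal B(I)|\le N$. At a positive level, each $b\in\mathcal B(I)$ has a half of $I$ that is not good. Its offset therefore exceeds $|I|/16$ in one of three server iterations that depend only on $I$. By Lemma 1(a), each of these accounts for at most $256N\delta^2/|I|^2$ BSs. ∎

The parameters of the method are

$$\omega_j=\ell_j/S,\qquad\beta_j=2\lambda_2\omega_j,\qquad\rho=3072/S^2.$$

Let $m$ lie in the window of a level-$j$ job $I$ of BS $b$. Set $a_{b,m}=\omega_j\eta_{b,m}/\operatorname{work}_b(I)$ if $K_{b,m}>0$, and $a_{b,m}=0$ otherwise. Each of the $K_{b,m}$ BS iterations has weight $a_{b,m}$. The weights in a job sum to $\omega_j$, and $a_{b,m}\le2\eta_{b,m}/S$. For a server iteration $m$ and a level-$j$ interval $I$, define

$$\mathbf P_m=\operatorname{diag}\big(2La_{b,m}^2\big),\qquad\mathbf Q_I=\operatorname{diag}\big(2\lambda_2\omega_j^2\,\mathbf 1[b\in\mathcal B(I)]\big).$$

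**Algorithm 1 (one stage, with input $\mathbf W^0$).** Initialize $\mathbf Y=\mathbf Z=\mathbf W^0$, $r=\bar w^0$ and $A=A_1=\dots=A_N=1$. For each level $j$, initialize the anchors $\mathbf U^j=(u^j_1,\dots,u_N^j)=\mathbf W^0$ and $u_0^j=\bar w^0$. Process the level-$0$ intervals of the stage from left to right, writing $j(b)$ for the level of the current job of $b$.

1. *Opening jobs.* For each $b$ whose job starts here, with $j=j(b)$, the server sets
$$c_b=\lambda_2\,\frac{A(y_b-r)+\omega_j(u_b^j-u_0^j)}{A+\omega_j}.$$

2. *Reference model.* The server solves
$$\sum_b\beta_{j(b)}\big(z_0-u_0^{j(b)}\big)=\sum_bc_b\tag{6}$$
for $z_0$. It sets $r\leftarrow(Ar+\omega_0z_0)/(A+\omega_0)$ and then $A\leftarrow A+\omega_0$.

3. *Server iterations.* For each $m$ in the window, set $\zeta_b=z_b$ for all $b$. Every BS with $a=a_{b,m}>0$ repeats the following $K_{b,m}$ times, with $j=j(b)$.
   - It obtains $\nabla f_b(x)$ from its terminals at $x=(A_by_b+a\zeta_b)/(A_b+a)$.
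   - It finds $\zeta_b^+$ from the linear equation
$$2La^2(\zeta_b^+-\zeta_b)+a\big(\nabla f_b(x)+\lambda_1x+c_b+\beta_j(\zeta_b^+-u_b^j)\big)=0.\tag{7}$$
   - It sets $y_b\leftarrow(A_by_b+a\zeta_b^+)/(A_b+a)$, $A_b\leftarrow A_b+a$ and $\zeta_b\leftarrow\zeta_b^+$.

   At the end of server iteration $m$, the server sets $\mathbf Z\leftarrow\mathbf Z+(\rho\mathbf R)^{-1}\mathbf P_m(\boldsymbol\zeta-\mathbf Z)$.

4. *Closing jobs.* Consider each interval $I$, of any level $j$, that ends here. Let $z_0^I$ be the mean of $z_0$ over $I$. For $b\in\mathcal B(I)$, let $\zeta_b^I$ be the weighted mean of the vectors $\zeta_b^+$ in the job; the other entries of $\boldsymbol\zeta^I$ are irrelevant. The server sets
$$\mathbf U^j\leftarrow\mathbf U^j+(\rho\mathbf R)^{-1}\mathbf Q_I(\boldsymbol\zeta^I-\mathbf U^j),\qquad u_0^j\leftarrow u_0^j+\frac{\operatorname{tr}\mathbf Q_I}{\rho N\lambda_1}(z_0^I-u_0^j).$$

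The first stage starts from $\mathbf 0$, and the output $\mathbf Y$ of a stage is the input of the next. The method needs only $H=1$. Each message contains a constant number of vectors, and idle BSs need not be contacted.

## IV. Convergence Analysis and Lower Bound

### A. Convergence of the Clock-Driven Method

We use three elementary inequalities. Part (b) plays the role of the safe aggregation condition of CoCoA$^+$ [12]. Part (c) is the familiar link between acceleration and optimistic online learning [13], [14]. Freezing a gradient over many steps comes from sliding [3], and proximal centers on several time scales appear in [4].

**Lemma 3.**

(a) If a nonnegative diagonal matrix $\mathbf P$ has diagonal entries with mean at most $c\lambda_1$ and maximum at most $c\lambda$, then $\mathbf P\preceq2c\mathbf R$.

(b) Let $0\preceq\mathbf P\preceq\mathbf C$ with $\mathbf C\succ0$, and let $\mathbf Z^+=\mathbf Z+\mathbf C^{-1}\mathbf P(\mathbf V-\mathbf Z)$. For every $\mathbf X$,
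$$\|\mathbf Z-\mathbf X\|_{\mathbf P}^2-\|\mathbf V-\mathbf X\|_{\mathbf P}^2\le\|\mathbf Z-\mathbf X\|_{\mathbf C}^2-\|\mathbf Z^+-\mathbf X\|_{\mathbf C}^2.$$

(c) Let $g$ be convex and $L'$-smooth, let $a_1,\dots,a_n>0$ sum to one, and put $A_i=1+a_1+\dots+a_i$. For arbitrary $y_0,z_i,\hat z_i$, define $y_i=(A_{i-1}y_{i-1}+a_iz_i)/A_i$ and $x_i=(A_{i-1}y_{i-1}+a_i\hat z_i)/A_i$. For every $w$,
$$2g(y_n)\le g(y_0)+g(w)+\sum_i\Big(a_i\langle\nabla g(x_i),z_i-w\rangle+\frac{L'a_i^2}{2}\|z_i-\hat z_i\|^2\Big).$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumption 1, on every schedule, Algorithm 1 has relative error at most

$$\Big(\frac34\Big)^{\left\lfloor\Phi/\left(87\sqrt{5+\log_2N}\right)\right\rfloor}.$$

*Proof.* By (4), Lemma 2 and Lemma 3(a), together with $\lambda_2\delta^2\le\lambda_1$ and $\ell_J\le16$,

$$\mathbf P_m\preceq\rho\mathbf R,\qquad\mathbf Q_I\preceq\rho\mathbf R,\qquad\operatorname{tr}\mathbf Q_I\le\rho N\lambda_1.\tag{8}$$

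Consider one stage. For each $b$ we apply Lemma 3(c) twice.

- The first application is to the $2L$-smooth function $g_b=f_b+\frac{\lambda_1}2\|\cdot\|^2$, with one term per BS iteration. We take $\hat z=\zeta_b$, $z=\zeta_b^+$ and $w=w_b^*$.
- The second is to $\frac{\lambda_2}2\|\cdot\|^2$, with one term of weight $\omega_j$ per job. We take $\hat z=u_b^j-u_0^j$, $z=\zeta_b^I-z_0^I$ and $w=w_b^*-\bar w^*$. Since $A_b=A$ at job boundaries, the running average there is $y_b-r$, and the gradient in the lemma is $c_b$.

At the end of the stage, $\sum_b\|y_b-\bar y\|^2\le\sum_b\|y_b-r\|^2$. Adding all these inequalities gives

$$2F(\mathbf Y)\le F(\mathbf W^0)+F^*+\Sigma_1+\Sigma_2,\tag{9}$$

where, with sums over all BSs,

$$\Sigma_1=\sum_{\text{BS iterations}}\Big(a\langle\nabla g_b(x)+c_b,\zeta_b^+-w_b^*\rangle+La^2\|\zeta_b^+-\zeta_b\|^2\Big)+\sum_{\text{jobs}}\lambda_2\omega_j^2\|\zeta_b^I-u_b^j\|^2,$$

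$$\Sigma_2=\sum_{\text{jobs}}\Big(-\omega_j\langle c_b,z_0^I-\bar w^*\rangle+\lambda_2\omega_j^2\|z_0^I-u_0^j\|^2\Big).$$

By (7), the summand of one BS iteration equals

$$La^2\big(\|\zeta_b-w_b^*\|^2-\|\zeta_b^+-w_b^*\|^2\big)-a\beta_j\langle\zeta_b^+-u_b^j,\zeta_b^+-w_b^*\rangle.\tag{10}$$

Over server iteration $m$, the first part of (10) sums to $\frac12\big(\|\mathbf Z-\mathbf W^*\|_{\mathbf P_m}^2-\|\boldsymbol\zeta-\mathbf W^*\|_{\mathbf P_m}^2\big)$. By (8) and Lemma 3(b), this is at most the decrease of $\frac\rho2\|\mathbf Z-\mathbf W^*\|_{\mathbf R}^2$ in that iteration.

The inner product in (10) is convex in $\zeta_b^+$, and $u_b^j$ is constant during a job. By Jensen's inequality, the second parts of (10) in a job, together with that job's term in $\Sigma_1$, total at most

$$\lambda_2\omega_j^2\Big(\|\zeta_b^I-u_b^j\|^2-2\langle\zeta_b^I-u_b^j,\zeta_b^I-w_b^*\rangle\Big)=\lambda_2\omega_j^2\Big(\|u_b^j-w_b^*\|^2-\|\zeta_b^I-w_b^*\|^2\Big).\tag{11}$$

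By Lemma 3(b), the sum of (11) over $b\in\mathcal B(I)$ is at most the decrease of $\frac\rho2\|\mathbf U^j-\mathbf W^*\|_{\mathbf R}^2$ when $I$ is closed. Telescoping for $\mathbf Z$ and for the $J+1$ anchors yields

$$\Sigma_1\le\tfrac\rho2(J+2)\|\mathbf W^0-\mathbf W^*\|_{\mathbf R}^2.$$

Next, split the inner products in $\Sigma_2$ over the level-$0$ intervals. By (6), they sum to

$$-\sum_{\text{level-0 intervals}}\omega_0\sum_b\beta_{j(b)}\big\langle z_0-u_0^{j(b)},z_0-\bar w^*\big\rangle.$$

Regrouping by jobs and arguing as in (11), we get

$$\Sigma_2\le\sum_I\frac{\operatorname{tr}\mathbf Q_I}{2}\Big(\|u_0^j-\bar w^*\|^2-\|z_0^I-\bar w^*\|^2\Big)\le\frac\rho2(J+1)N\lambda_1\|\bar w^0-\bar w^*\|^2.$$

The last step applies Lemma 3(b) to the scalars $\operatorname{tr}\mathbf Q_I\le\rho N\lambda_1$ and telescopes on each level.

By (2) and the choice of $S$,

$$\Sigma_1+\Sigma_2\le\rho(2J+3)\big(F(\mathbf W^0)-F^*\big)\le\tfrac12\big(F(\mathbf W^0)-F^*\big).$$

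Thus (9) shows that a stage multiplies the gap by at most $3/4$. Since $\theta_M\ge\Phi-2$, there are at least $\lfloor\Phi/(S+2)\rfloor$ stages. Finally, $S+2\le87\sqrt{5+\log_2N}$. ∎

*Remark:* Condition (8) is imposed on each server iteration separately. A working BS can therefore take longer steps while others are idle.

### B. A Lower Bound for Every Schedule

The hard instance is a chain whose links alternate between two groups of machines, as in [15], [2]. We hide it by flattening and random rotation, following [11]. The new steps are to take the weights of the chain from the dual of the clock program, and to read a clock from the logarithm of the minimizer. The latter uses a discrete form of Moser's logarithmic estimate [16].

**Theorem 2.** Let $\Gamma=180+6\ln(1+N\lambda_1/\lambda_2)$. Under Assumption 1, for every schedule and every finite $H$,

$$\epsilon^*(\mathbf K)\ge\exp\big(-38-2\Gamma\,\Phi(\mathbf K)\big).$$

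*Proof.* Let $\chi(x)=e^x+e^{-x}-2$. This function is even and convex, with $\chi(x)\ge x^2$ and $|x|\le\ln(2+\chi(x))$.

*Step 1: dual weights.* Let $\mathcal X$ be the convex set of tuples $(\phi,\theta,\eta,\Delta)$, with $\eta,\Delta\ge0$, that satisfy (3) and have advance greater than $\Gamma\Phi$. Consider the nonnegative convex functions

$$\Omega_m=\frac1{N\lambda_1}\sum_b\big(L\eta_{b,m}^2+\lambda_2\chi(\Delta_{b,m}/6)\big),\qquad\Omega_{b,m}=\frac{L\eta_{b,m}^2}{\lambda}.$$

Suppose all of them were below $900$ at some point of $\mathcal X$. The average in (4) would then be at most $180^2\lambda_1$, and $\Delta_{b,m}\le6\ln(2+900N\lambda_1/\lambda_2)\le\Gamma$. Dividing the point by $\Gamma$ would give a clock with advance greater than $\Phi$, which is impossible.

We use the following theorem of the alternative [17]. If finitely many convex functions are never simultaneously below $c$ on a convex set, then some convex combination of them is at least $c$ throughout that set. If $\mathcal X$ is empty, any combination will do.

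Halve the coefficients so obtained. Spread the remaining weight $1/2$ over all the $\Omega_m$, giving each a positive share and giving at least $1/8$ to $\Omega_1$ and to $\Omega_M$. Write the final coefficients of $\Omega_m$ and $\Omega_{b,m}$ as $N\lambda_1s_m$ and $\lambda e_{b,m}$. Then $s_m>0$, $e_{b,m}\ge0$, and

$$N\lambda_1\sum_ms_m+\lambda\sum_{b,m}e_{b,m}=1,\qquad s_1,s_M\ge\frac1{8N\lambda_1},\tag{12}$$

$$\mathcal E:=\sum_{b,m}\Big(L(s_m+e_{b,m})\eta_{b,m}^2+\lambda_2s_m\chi(\Delta_{b,m}/6)\Big)\ge450\quad\text{on }\mathcal X.\tag{13}$$

*Step 2: a quadratic instance.* Let $n\ge1$ be a common multiple of the nonzero $K_{b,m}$. To server iteration $m$ we assign a *body* of $n$ coordinates and three *special* coordinates: a head $\mathsf h_m$, a bridge $\mathsf x_m$ and a tail $\mathsf t_m$. There are $D=M(n+3)$ coordinates in total. BS $b$ orders them by $m$, and within each $m$ as

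$$\text{head, bridge, body, tail}\quad(b\text{ odd}),\qquad\text{head, body, bridge, tail}\quad(b\text{ even}).$$

Define a positive vector $\alpha_b\in\mathbb R^D$ as follows. Its squared entries equal $s_m+e_{b,m}$ on the special coordinates of $m$, and $(s_m+e_{b,m})/n$ on the body of $m$.

For BS $b$, cut the body of every $m$ with $K_{b,m}>0$ into $K_{b,m}$ equal consecutive *blocks*. Each maximal run of the remaining coordinates is also a block. List all blocks in order as $V_1,V_2,\dots$, and put $V_0=\emptyset$. The *links* of $b$ are the unions $E_k=V_k\cup V_{k+1}$ of consecutive blocks, starting with $k=0$. Links of equal parity are disjoint. For $i\in\{0,1\}$, let

$$q_{b,i}(w)=\frac L4\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\operatorname{dist}^2\big(w|_{E_k},\ \mathbb R\,\alpha_b|_{E_k}\big)+\frac{\lambda_1}4\big(w_{\mathsf h_1}-\alpha_{b,\mathsf h_1}\big)^2.\tag{14}$$

This function is convex and $L$-smooth.

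Since $\pi_{b,t}\le2/3$, the terminals of $b$ split into two groups with total weights $\pi^{(0)},\pi^{(1)}\ge1/3$. To see this, add terminals in decreasing order of weight until the total reaches $1/3$. Give each terminal in group $i$ the loss $q_{b,i}/(3\pi^{(i)})$. Then $f_b=(q_{b,0}+q_{b,1})/3$. We have $F\ge0$, and $F(\mathbf 0)\le1/6$ by (12).

No method can discover the last tail within the schedule. Appendix C turns this into the following statement.

**Lemma 4.** The minimizer of this instance satisfies $\epsilon^*(\mathbf K)\ge\frac32\lambda_1\sum_b(w^*_{b,\mathsf t_M})^2$.

It remains to bound these entries from below.

*Step 3: the logarithm of the minimizer.* Let $\mathbf G$ be the Hessian of $F$, indexed by pairs $p=(b,l)$ of a BS and a coordinate. It is positive definite and irreducible, and its off-diagonal entries are nonpositive. Its inverse is therefore entrywise positive. The minimizer solves $\mathbf G\mathbf W^*=\mathbf g$, where $g_{b,\mathsf h_1}=\lambda_1\alpha_{b,\mathsf h_1}/3$ and all other entries vanish. Hence $\mathbf W^*$ is entrywise positive, and we may define

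$$\psi_p=\ln(\alpha_p/w_p^*).$$

Multiplying row $p$ of the linear system by $\alpha_p^2/w_p^*$ and summing gives

$$\sum_pg_p\alpha_pe^{\psi_p}+\sum_{p<p'}|G_{pp'}|\,\alpha_p\alpha_{p'}\,\chi(\psi_p-\psi_{p'})=\boldsymbol\alpha^\top\mathbf G\boldsymbol\alpha.\tag{15}$$

The links contribute nothing to the right side, and the terms at $\mathsf h_1$ contribute at most $1/3$. For the regularizer, replacing $\bar\alpha$ by the vector built with all $e_{b,m}=0$ can only increase the coupling term. Since $(\sqrt{s+e}-\sqrt s)^2\le e$, (12) gives $\|\boldsymbol\alpha\|_{\mathbf R}^2\le4$. The right side of (15) is thus at most $5$.

Let $\psi_b(E)$ be the mean of $\psi_{b,l}$ over $l\in E$, with weights $\alpha_{b,l}^2$. Define

$$X_1=L\sum_b\sum_{\text{links }E\text{ of }b}\ \sum_{l\in E}\alpha_{b,l}^2\,\chi\big(\psi_{b,l}-\psi_b(E)\big),$$

$$X_2=\lambda_2\sum_ms_m\sum_{l\in\{\mathsf h_m,\mathsf x_m,\mathsf t_m\}}\ \sum_b\chi(\psi_{b,l}-\bar\psi_l).$$

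A link $E$ adds $-\frac L6\alpha_{b,l}\alpha_{b,l'}/\|\alpha_b|_E\|^2$ to the entry for distinct $l,l'\in E$. The coupling gives the entry $-\lambda_2/N$ between two BSs on the same coordinate. Applying Jensen's inequality to each group of terms in (15), and using (12) for the first sum, we obtain

$$\frac1{24}e^{\bar\psi_{\mathsf h_1}}+\frac{X_1}{12}+\frac{X_2}{2}\le5.\tag{16}$$

*Step 4: times from the logarithm.* Assign to block $V_k$ of BS $b$ the *value* $\psi_b(E_{k-1})$. Let $\phi_{b,m-1}$ and $\phi_{b,m}$ be the values of the blocks containing $\mathsf h_m$ and $\mathsf t_m$. This is consistent, because $\mathsf t_m$ and $\mathsf h_{m+1}$ share a block. If $K_{b,m}=0$, the two values agree and we set $\eta_{b,m}=0$. Otherwise we set $\eta_{b,m}=|\phi_{b,m}-\phi_{b,m-1}|/K_{b,m}$.

Fix $b$ and put $d_k=\|\alpha_b|_{V_k}\|^2\big(\psi_b(E_k)-\psi_b(E_{k-1})\big)^2$. Then

$$d_k\le2\sum_{l\in V_k}\alpha_{b,l}^2\Big[\big(\psi_{b,l}-\psi_b(E_k)\big)^2+\big(\psi_{b,l}-\psi_b(E_{k-1})\big)^2\Big].$$

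Both links contain $V_k$, so the sum of all $d_k$ over all BSs is at most $2X_1/L$.

Suppose $K=K_{b,m}>0$ and $\mathsf h_m\in V_k$. Then $\mathsf t_m\in V_{k+K+1}$, and $\alpha_b$ has squared norm at least $(s_m+e_{b,m})/K$ on each of $V_k,\dots,V_{k+K}$. The Cauchy–Schwarz inequality gives

$$(s_m+e_{b,m})\eta_{b,m}^2\le\frac{K+1}{K}(d_k+\dots+d_{k+K}).$$

Different $m$ use disjoint ranges of indices. Therefore

$$\sum_{b,m}L(s_m+e_{b,m})\eta_{b,m}^2\le4X_1.\tag{17}$$

For each of the three special coordinates $l$ of $m$, take the distances from $\psi_{b,l}$ to $\bar\psi_l$ and to the value of the block containing $l$. Let $\xi_{b,m}$ be the largest of these six numbers. Since $\lambda_2\le L$,

$$\sum_{b,m}\lambda_2s_m\chi(\xi_{b,m})\le X_1+X_2.\tag{18}$$

Put $\xi_m^*=\max\{\min_{b\text{ odd}}\xi_{b,m},\ \min_{b\text{ even}}\xi_{b,m}\}$ and $\theta_m=\bar\psi_{\mathsf x_m}$. The bridge shares a block with the head for odd $b$, and with the tail for even $b$. Hence $\bar\psi_{\mathsf h_m}$ and $\bar\psi_{\mathsf t_m}$ are both within $4\xi_m^*$ of $\theta_m$. It follows that (3) holds with $\Delta_{b,m}=2\xi_{b,m}+4\xi_m^*$.

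At least $N/3$ BSs have $\xi_{b,m}\ge\xi_m^*$. By convexity,

$$\sum_b\chi(\Delta_{b,m}/6)\le\frac13\sum_b\chi(\xi_{b,m})+\frac{2N}3\chi(\xi_m^*)\le3\sum_b\chi(\xi_{b,m}).$$

Together with (16)–(18), this yields $\mathcal E\le7X_1+3X_2\le420$. By (13), our tuple lies outside $\mathcal X$. Since it satisfies (3),

$$\bar\phi_M-\bar\phi_0\le\Gamma\Phi.\tag{19}$$

*Step 5: the two ends.* From (16), $\bar\psi_{\mathsf h_1}\le\ln120$ and $X_1\le60$. Jensen's inequality gives $LNs_1\chi(\bar\psi_{\mathsf h_1}-\bar\phi_0)\le X_1$. Since $LNs_1\ge1/8$, we get $|\bar\psi_{\mathsf h_1}-\bar\phi_0|\le\ln482$. The same bound holds for $|\bar\psi_{\mathsf t_M}-\bar\phi_M|$. Thus (19) implies $\bar\psi_{\mathsf t_M}\le18+\Gamma\Phi$. Lemma 4, (12) and Jensen's inequality now give

$$\epsilon^*(\mathbf K)\ge\frac32\lambda_1s_M\sum_be^{-2\psi_{b,\mathsf t_M}}\ge\frac3{16}e^{-36-2\Gamma\Phi}\ge e^{-38-2\Gamma\Phi}.\qquad∎$$

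*Remark:* The instance (14) is a least-squares problem for linear predictors. Its features are normalized only through $L$, and its sample size grows with the schedule. Consider a method that starts from zero and combines gradient, proximal or dual coordinate steps linearly, as RHFedMTL does. It never leaves the allowed sets of Appendix C, so its output vanishes at $\mathsf t_M$. For such methods the bound holds on (14) itself, even if terminals solve their subproblems exactly.

## V. Examples and Resource Costs

We now evaluate the reach analytically, keeping Assumption 1 throughout. The first example covers both unequal speeds and BSs that take turns.

**Corollary 2.1.** Partition the BSs into nonempty groups $\mathcal G_1,\dots,\mathcal G_G$. Run $n$ cycles of $G$ server iterations. In iteration $g$ of a cycle, each $b\in\mathcal G_g$ performs $K_b\ge1$ BS iterations and the other BSs are idle. Then $nv/2\le\Phi\le6nv+4$, where

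$$v=\min\bigg\{\delta,\ \ \sqrt{\frac\lambda L}\,\min_bK_b,\ \ \min_g\Big(\frac\kappa N\sum_{b\in\mathcal G_g}K_b^{-2}\Big)^{-1/2}\bigg\}.$$

*Proof.* Let each BS advance by $v/2$ on its turn, with step length $v/(2K_b)$, and let idle BSs have step length zero. Take $\theta_m$ to be the common BS time at the start of the cycle, and set all offsets to $v/2$. This is a clock with advance $nv/2$.

Conversely, take an optimal clock and suppose $\Phi>4$. Offsets are at most one, so every BS advances by at least $\Phi-4$. Its mean step length over its turns is therefore at least $(\Phi-4)/(nK_b)$. Averaging (4) over the cycles shows that $(\Phi-4)/n$ is at most the second and third terms of $v$.

For the first term, choose $g$ such that the groups up to $g$ contain at least half of the BSs, and so do the groups from $g$ on. Apply Lemma 1(b) before and after iteration $g$ of each cycle. This gives $\theta_M-\theta_1\le6n\delta$, so $\Phi\le6n\delta+2$. ∎

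When every BS iteration has the same price, the resource cost in [1] is proportional to $K_{\rm tot}=\sum_{b,m}K_{b,m}$. We call a schedule *synchronous* if all $K_{b,m}$ are equal, as they are in [1].

**Corollary 2.2.** Let $0<\epsilon\le e^{-76}$, $\nu=\min\{N\lambda_1,\lambda\}$ and

$$K_0=N/\delta+N\sqrt{L/\nu}.$$

The least $K_{\rm tot}$ among fixed schedules with $\epsilon^*(\mathbf K)\le\epsilon$ is

$$\Omega\big(\Gamma^{-1}K_0\ln(1/\epsilon)\big)\quad\text{and}\quad O\big(\sqrt{\log N}\,K_0\ln(1/\epsilon)\big).$$

Round-robin attains the upper bound. Among synchronous schedules, the same two bounds hold with $N\sqrt\kappa$ in place of $K_0$.

*Proof.* Theorem 2 forces $\Phi\ge\ln(1/\epsilon)/(4\Gamma)$. By (4), all step lengths are at most $\sqrt{\nu/L}$, so $N\Phi\le K_{\rm tot}\sqrt{\nu/L}$.

Every BS must work at least once. Otherwise, give an idle BS a linear loss with a random sign and give the others zero loss. The output is independent of the sign, so the expected relative error is at least one. Thus $K_{\rm tot}\ge N$.

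Starting from server iteration $1$, cut the schedule whenever more than half of the BSs have worked since the previous cut. There are at most $2K_{\rm tot}/N+1$ pieces. Lemma 1 gives

$$\Phi\le3\delta(2K_{\rm tot}/N+1)+2\delta\le11\delta K_{\rm tot}/N.$$

The two estimates combine to $K_{\rm tot}\ge K_0\Phi/12$.

For the upper bound, use singleton groups and $K_b=\lceil\delta\sqrt{L/\nu}\rceil$ in Corollary 2.1. Then $v=\delta$, and a cycle costs at most $\delta K_0$. Theorem 1 applies.

In a synchronous schedule, (4) bounds the mean step length by $\kappa^{-1/2}$, so $\Phi\le K_{\rm tot}/(N\sqrt\kappa)$. A single group with $K_b=1$ has $v=\kappa^{-1/2}$, which gives the corresponding upper bound. ∎

*Remark:* Up to the logarithmic factors, taking turns saves a factor $\sqrt{\min\{N,\lambda/\lambda_1,L/\lambda\}}$. In the experiments of [1], the default weights have $\lambda_2<\lambda_1$, and a synchronous schedule is then nearly optimal. In contrast, let $\lambda_2=N\lambda_1$ and $L=N^2\lambda_1$. Every synchronous method then needs $\Omega(N^2\ln(1/\epsilon))$ BS iterations, while round-robin needs $O(N^{3/2}\sqrt{\log N}\ln(1/\epsilon))$. The saving is in total work and traffic, and it costs more server iterations. For one model shared by $N$ losses, deterministic methods need $\Omega(N\sqrt\kappa\ln(1/\epsilon))$ component gradients, and only randomization gains a factor $\sqrt N$ [11].

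The last example concerns irregular absences.

**Corollary 2.3.** Suppose every nonzero $K_{b,m}$ is at least $\sqrt{L/\lambda}$. Let $\tau_{b,m}=m-m'$, where $m'<m$ is the last earlier server iteration in which $b$ worked, and $m'=0$ if there is none. Put

$$\tau_{\max}=\max_{b,m}\tau_{b,m},\qquad\tau_{\rm rms}=\max_m\Big(\frac1N\sum_b\tau_{b,m}^2\Big)^{1/2}.$$

For $0<\epsilon\le1/2$, Algorithm 1 reaches relative error $\epsilon$ once

$$M\ge C\big(\tau_{\rm rms}\sqrt{\lambda/\lambda_1}+\tau_{\max}\big)\sqrt{\log N}\,\ln(1/\epsilon),$$

where $C$ is an absolute constant.

*Proof.* Let $v=(\tau_{\rm rms}\sqrt{2\lambda/\lambda_1}+\tau_{\max})^{-1}$, $\theta_m=vm$ and $\phi_{b,0}=0$. Set $\phi_{b,m}=vm$ if $b$ works in iteration $m$, and $\phi_{b,m}=\phi_{b,m-1}$ otherwise. With $\Delta_{b,m}=v\tau_{b,m}$ and $\eta_{b,m}=\Delta_{b,m}\sqrt{\lambda/L}$, this is a clock with advance at least $vM-1$. Apply Theorem 1. ∎

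Waiting for every BS before each accelerated update would give the product $\tau_{\max}\sqrt{\lambda/\lambda_1}$. Here the longest absence enters only additively.

## VI. Conclusion

Under Assumption 1, one convex program determines the best linear rate of hierarchical federated MTL on every fixed schedule, up to logarithmic factors. The slowest BS need not dictate the rate, and a synchronous schedule can cost almost $\sqrt N$ times more than necessary. We have not optimized the constants.

Our method needs the schedule in advance, and we do not know whether its rate can be attained when absences are revealed online. The lower bound chooses the losses after the schedule, so it does not cover schedules drawn at random afterwards. It also leaves room for gains from small local datasets or from favorable data partitions.

## Appendix A: Proof of Lemma 1

By (4), the mean of $\Delta_{b,m}^2$ is at most $\lambda_1/\lambda_2$ and at most $1$. Averaging (3) over $b$ shows that $\bar\phi_{m-1}$ and $\bar\phi_m$ are both within $\delta$ of $\theta_m$. This proves (a).

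For (b), let $m<m'$. Each of the idle BSs has $\phi_{b,m}=\phi_{b,m'-1}$, so $|\theta_{m'}-\theta_m|\le\Delta_{b,m}+\Delta_{b,m'}$. Over any set of at least $N/2$ BSs, the mean offset is at most $\sqrt2\delta$. Averaging gives the bound $2\sqrt2\delta\le3\delta$. ∎

## Appendix B: Proof of Lemma 3

(a) Use $\|w_b\|^2\le2\|\bar w\|^2+2\|w_b-\bar w\|^2$ and (2).

(b) Put $\mathbf D=\mathbf V-\mathbf Z$. Expanding the squares shows that the right side minus the left side equals $\langle\mathbf D,(\mathbf P-\mathbf P\mathbf C^{-1}\mathbf P)\mathbf D\rangle$. This is nonnegative, because the eigenvalues of $\mathbf C^{-1/2}\mathbf P\mathbf C^{-1/2}$ lie in $[0,1]$.

(c) Let $\tilde g_i\le g$ be the affine tangent at $x_i$. Since $y_i-x_i=a_i(z_i-\hat z_i)/A_i$ and $A_i\ge1$, smoothness gives

$$A_ig(y_i)\le A_{i-1}\tilde g_i(y_{i-1})+a_i\tilde g_i(z_i)+\tfrac12L'a_i^2\|z_i-\hat z_i\|^2.$$

Now use $\tilde g_i(y_{i-1})\le g(y_{i-1})$ and $\tilde g_i(z_i)\le g(w)+\langle\nabla g(x_i),z_i-w\rangle$, and sum over $i$. ∎

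## Appendix C: Proof of Lemma 4

*Allowed sets.* Consider a query in BS iteration $i\le K_{b,m}$ of BS $b$ during server iteration $m$, and let $\mathsf h_m\in V_k$. Its *allowed set* is $V_1\cup\dots\cup V_{k+i}$ if the querying terminal holds the link $E_{k+i-1}$. Otherwise it is $V_1\cup\dots\cup V_{k+i-1}$. These sets are deterministic and have three properties.

- Every link held by the terminal lies entirely inside or entirely outside the allowed set, because consecutive links have opposite parity.
- The allowed set contains $\mathsf h_m$ and all coordinates of earlier server iterations. It excludes $\mathsf t_m$ and all coordinates of later ones.
- It contains the allowed set of every query whose answer can have reached this terminal.

*The hidden instance.* Let $\mathbf O\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns $o_l$, and let $\epsilon_0>0$. For each BS $b$ and parity $i$, let $\mathcal C_{b,i}$ be the closed convex set of all $w\in\mathbb R^d$ with

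$$\|w\|\le\lambda_1^{-1/2},\qquad\operatorname{dist}\big((\mathbf O^\top w)|_E,\ \mathbb R\,\alpha_b|_E\big)\le\epsilon_0\quad\text{for all links }E\text{ of parity }i.$$

Replace (14) by the convex $L$-smooth function

$$\frac L4\operatorname{dist}^2(w,\mathcal C_{b,i})+\frac{\lambda_1}4\big(\langle o_{\mathsf h_1},w\rangle-\alpha_{b,\mathsf h_1}\big)^2,$$

and call the resulting objective $\tilde F$. Let $F_{\mathbf O}$ be the objective built from the losses $q_{b,i}(\mathbf O^\top w)$. Its minimizer is $(\mathbf Ow_b^*)_b$ and its minimum is $F^*$.

Let $\mathcal S$ be the subspace on which all links of $b$ with parity $i$ have zero distance. If $\|w\|\le\lambda_1^{-1/2}$, the projection of $w$ onto $\mathcal S$ lies in $\mathcal C_{b,i}$. Every point of $\mathcal C_{b,i}$ is within $\sqrt D\epsilon_0$ of $\mathcal S$. For such $w$, therefore,

$$0\le\operatorname{dist}(w,\mathcal S)-\operatorname{dist}(w,\mathcal C_{b,i})\le\sqrt D\epsilon_0.$$

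Consequently $\tilde F-F_{\mathbf O}\to0$ as $\epsilon_0\to0$, uniformly in $d$ and $\mathbf O$, on the region $\mathcal W=\{\max_b\|w_b\|\le\lambda_1^{-1/2}\}$. Outside $\mathcal W$ both objectives exceed $1/2$, while at zero they are at most $1/6$. In particular, both minimizers lie in $\mathcal W$.

*A truncated run.* Fix any method. Run it with an oracle that, at each query, deletes from $\mathcal C_{b,i}$ the constraints of the links outside the allowed set. Let $w'$ be the projection of the query point onto this larger set. By induction and the three properties, the query, its answer and $w'$ depend only on the method's randomness and on the columns of $\mathbf O$ in the allowed set.

Given these, any other column $o_l$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Since $\|w'\|\le\lambda_1^{-1/2}$,

$$\mathbb E\langle o_l,w'\rangle^2\le\frac1{\lambda_1(d-D)}.\tag{20}$$

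The number of queries is bounded independently of $d$. By Markov's inequality and a union bound, with probability tending to one as $d\to\infty$, every $w'$ satisfies all deleted constraints. Each $w'$ is then also the projection onto $\mathcal C_{b,i}$. All values and gradients are correct, and the truncated run coincides with the true run on $\tilde F$.

*The output.* No allowed set contains $\mathsf t_M$. Hence (20) also holds for $l=\mathsf t_M$ when $w'$ is replaced by $\hat w_b\,\mathbf 1[\hat{\mathbf W}\in\mathcal W]$, where $\hat{\mathbf W}$ is the output of the truncated run. Put

$$\epsilon_1=\frac{\lambda_1}2\sum_b(w_{b,\mathsf t_M}^*)^2.$$

We have $0<\epsilon_1\le F^*\le1/6$. An output outside $\mathcal W$ has gap at least $1/3$ for $\tilde F$. For an output in $\mathcal W$, strong convexity gives

$$F_{\mathbf O}(\hat{\mathbf W})-F^*\ge\frac{\lambda_1}2\sum_b\big(\langle o_{\mathsf t_M},\hat w_b\rangle-w_{b,\mathsf t_M}^*\big)^2,$$

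and the inner products tend to zero in probability.

All these estimates are uniform over methods. Choosing $\epsilon_0$ small and then $d$ large, every method has expected gap at least $\epsilon_1/2$ on $\tilde F$, on average over $\mathbf O$. The same then holds for some fixed $\mathbf O$. The initial gap is at most $1/6$, and it is positive because $\nabla\tilde F(\mathbf 0)\ne\mathbf 0$. The relative error is thus at least $3\epsilon_1$. ∎
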